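\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\subw}{\mathsf{subw}}
\newcommand{\osubw}{\omega\text{-}\mathsf{subw}}
\newcommand{\cexp}{\mathsf{cexp}}
\newcommand{\LW}{\mathsf{LW}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\calV}{\mathcal V}
\newcommand{\calE}{\mathcal E}

\title{Unless $\omega=2$, Every Cyclic Self-Join-Free Query\\ Needs Superlinear Arithmetic Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

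\begin{document}
\maketitle

\begin{abstract}
How much can algebra speed up a conjunctive query? The $\omega$-submodular width gives an upper bound for every query in terms of the matrix multiplication exponent $\omega$. The usual evidence for lower bounds has recently weakened. In particular, the Hyperclique Hypothesis, which supported the claim that only acyclic queries take linear time, is false.

We prove a lower bound for every cyclic self-join-free query in terms of $\omega$ and the submodular width $w$. It applies to arithmetic circuits over $\mathbb C$ that compute a multilinear polynomial whose nonvanishing decides the query. The circuits may use cancellation and may depend on the database. On databases of size $N$, their worst-case size is $\Omega(N^{1+(\omega-2)\sigma(w)})$. Here $\sigma(w)$ is explicit and positive, is asymptotic to $w-1$ as $w\to1$, and tends to $1/2$ as $w\to\infty$.

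Thus, if $\omega>2$, acyclicity characterizes almost-linear circuit size. For $w\le 4/3$, the submodular width then also determines the excess of the optimal exponent over $1$ up to a constant factor. The same exponent is a lower bound for counting on a word RAM, unless triangles can be counted in time $O(n^{\omega-\varepsilon})$ for some $\varepsilon>0$. The main step is to embed many independent dense triangle instances into an arbitrary cyclic query.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the data complexity of a Boolean conjunctive query
\begin{equation}
Q()\ \text{:-}\ R_1(E_1)\wedge\dots\wedge R_m(E_m),
\label{eq:query}
\end{equation}
where each $E_i$ is a nonempty set of variables. The query is fixed, and $N$ denotes the number of tuples in the database. Throughout the paper queries are \emph{self-join-free}: the symbols $R_1,\dots,R_m$ are distinct.

Abo Khamis, Hu and Suciu~\cite{KHS} asked for the best exponent of $N$ when fast matrix multiplication is allowed, and gave an upper bound for every $Q$. We approach their question from below. We show that every cyclic query \emph{contains} matrix multiplication, in an amount governed by its submodular width.

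\subsection{Background}

\subsubsection{Upper Bounds}
Acyclic queries take linear time~\cite{Yan}. An arbitrary query takes time $\widetilde O(N^{\subw(Q)})$, where $\subw$ is the submodular width~\cite{Marx,PANDA}. Plans that mix joins with matrix products reduce the exponent to the $\omega$-submodular width $\osubw(Q)\le\subw(Q)$~\cite{KHS}.

More recent algorithms use cancellation in other ways. A central example is the Loomis--Whitney query $\LW_k$, which has $k$ variables and one atom on every set of $k-1$ variables. Over a domain of size $n$ it can now be answered in time $O(n^{k-\varepsilon_k})$ with $\varepsilon_k>0$~\cite{Fischer,ALPPW}. For $k=4$ the time is $O(n^{3.8403})$~\cite{BG}.

\subsubsection{Lower Bounds}
The classical dichotomy says that a query takes linear time only if it is acyclic~\cite{BB,Mengel}. Its proof reduces either triangle detection or some $\LW_k$ to the given cyclic query, and assumes that none of these problems takes linear time. For $k\ge4$, the standard justification was the Hyperclique Hypothesis~\cite{LVW}, which the algorithms above refute. Unconditional bounds are known for circuits without subtraction~\cite{FKZ2}, but that model already excludes Strassen's algorithm.

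We use the single quantity $\omega$ for all queries. Our bounds are inequalities that hold whatever its value is, and they are superlinear precisely when $\omega>2$. The current upper bound is $\omega\le9/4$~\cite{OpenAI}. Bringmann and Gorbachev~\cite[Section 1]{BG} work with the value $\omega=9/4$, and report a claimed lower bound that excludes a dual exponent $\alpha>1/2$ for arithmetic circuits. Since $\omega=2$ forces $\alpha=1$, that claim implies $\omega>2$, and it would make our circuit dichotomy unconditional. We have not verified the claim, and none of our proofs uses it.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|}
\hline
\bf Query & \bf Lower bound on the exponent & \bf If $\omega=9/4$\\
\hline\hline
Arbitrary cyclic query $Q$ & $1+(\omega-2)\,\sigma(\subw(Q))$ & $1+\frac14\sigma(\subw(Q))$\\ \hline
$\subw(Q)=1+\delta\le 4/3$ & $1+(\omega-2)\,\delta\,\frac{1-\delta}{1+\delta}$ & $1+\frac{\delta}{4}-O(\delta^2)$\\ \hline
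$\subw(Q)\ge4/3$ & $1+\frac{\omega-2}{6}$ & $\frac{25}{24}$\\ \hline
$\subw(Q)=w\ge3$ & $\frac{\omega}{2}-\frac{\omega-2}{2w}$ & $\frac98-\frac1{8w}$\\ \hline
$\LW_k$, $k\ge3$ & $1+\frac{\omega-2}{k-1}$ & $1+\frac1{4(k-1)}$\\ \hline
Cyclic query with binary atoms & $\frac\omega2$ & $\frac98$\\ \hline
\end{tabular}
\caption{Lower bounds for circuits that decide a self-join-free query, in the sense of Definition~\ref{def:decide}. The last two rows use the embeddings of Section~\ref{sec:examples}.}
\label{tab:results}
\end{table}

\subsection{Our Contributions}
Define the nondecreasing function
\begin{equation}
\sigma(w)=
\begin{cases}
(w-1)(2-w)/w & \text{if } 1\le w\le 4/3,\\
1/6 & \text{if } 4/3< w<3,\\
(w-1)/(2w) & \text{if } w\ge3.
\end{cases}
\label{eq:sigma}
\end{equation}
Let $Q$ be cyclic and let $w=\subw(Q)$. Our results are as follows; see also Table~\ref{tab:results}.
\begin{itemize}[leftmargin=*]
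\item \textbf{An embedding theorem.} For some $s\ge\sigma(w)$, one database for $Q$ of size $O(N)$ simulates $N^{1-2s}$ independent triangle instances with $N^s$ vertices each (Theorem~\ref{thm:embedding}). For our notion of embedding, $\sigma(w)$ is within a factor $3$ of the best possible $s$ for every query. It is asymptotically optimal as $w\to1$ and as $w\to\infty$.

\item \textbf{A lower bound that allows cancellation.} Arithmetic circuits that decide $Q$ through a multilinear polynomial need size $\Omega(N^{1+(\omega-2)\sigma(w)})$ (Theorem~\ref{thm:main}). The circuits do not have to count correctly, and their construction is free of charge.

\item \textbf{A quantitative dichotomy.} If $\omega>2$, only acyclic queries have such circuits of almost-linear size. Moreover, for $w\le4/3$ the optimal exponent is $1+\Theta(w-1)$ (Corollary~\ref{cor:dichotomy}). If $\omega=9/4$, algebra can reduce the excess $w-1$ by a factor of at most $4+o(1)$ as $w\to1$.

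\item \textbf{A bound for counting on a RAM.} Counting the satisfying assignments of $Q$ with an exponent below $1+(\omega-2)\sigma(w)$ would let us count triangles in time $O(n^{\omega-\varepsilon})$ (Theorem~\ref{thm:ram}).
\end{itemize}
Our lower bounds never exceed $N^{\omega/2}$, and they do not determine the exact exponent of a cyclic query. For the \emph{decision} problem on a RAM, we obtain a reduction only from batches of triangle instances (Proposition~\ref{prop:batch}).

\subsection{Paper Outline}
Section~\ref{sec:overview} explains the argument on $\LW_4$, and Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:definition} defines triangle embeddings, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:construction} constructs an embedding for every cyclic query. Section~\ref{sec:lower} derives the lower bounds. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related work and open problems.

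\section{Overview}
\label{sec:overview}

Consider the query
\[
\LW_4()\ \text{:-}\ A(G,X,Y)\wedge B(G,Y,Z)\wedge C(G,Z,X)\wedge U(X,Y,Z)
\]
over the domain $[n]=\{1,\dots,n\}$. If $U$ contains all triples, each value of $G$ gives a separate triangle instance. There are $n$ instances of size $n^2$, so adding $U$ increases the input size only by a constant factor. This elementary observation suggests a lower bound of $n\cdot n^{\omega}$, which is $\Theta(N^{1+(\omega-2)/3})$. Turning it into a general theorem raises two questions.

\subsection{Q1: Could deciding a batch be cheaper than multiplying its matrices?}
An algorithm may share work between the instances. Sch\"onhage's asymptotic sum inequality shows that exact matrix products still cost $n^\omega$ each. A decision algorithm has a further freedom, since it may count each triangle with any nonzero coefficient. We remove these coefficients at a loss of a factor $2$ (Lemma~\ref{lem:weights}).

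\subsection{Q2: Where is the batch in an arbitrary query?}
Searching for a copy of $\LW_k$ is not enough. There are queries of width $3/2$ whose smallest such copy is arbitrarily large (Example~\ref{ex:large}).

We instead choose domain sizes from the dual of a fractional edge cover. We view each value as a string of digits, and pick three atoms that carry the maximum number of digits. We then identify digits across variables, until each digit is seen by two or by all three of these atoms. Digits seen by all three select an instance. Digits seen by two form the matrix indices. The matrices are large when the three atoms are far apart, and the optimal edge cover gives a distribution from which to select such atoms.

\section{Preliminaries}
\label{sec:prelims}

\subsection{Hypergraphs}
We identify a query with its hypergraph $(\calV,\calE)$, whose edges are the sets $E_i$ in~\eqref{eq:query}. Two variables are adjacent in the \emph{primal graph} if they occur in a common edge. The words clique, connected and chordless refer to this graph. A set of variables is \emph{covered} if it lies inside an edge. A query is acyclic if and only if it has no chordless cycle of length at least $4$ and all its cliques are covered~\cite{BFMY}.

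For $S\subseteq\calV$, the fractional edge cover number $\rho^*(S)$ is the minimum of $\sum_{E}u_E$ over all $u\ge0$ with $\sum_{E\ni v}u_E\ge1$ for every $v\in S$. A \emph{packing on $S$} is a function $\lambda:\calV\to\mathbb Q_{\ge0}$ that vanishes outside $S$ and satisfies $\lambda(E)\le1$ for every edge. Here $\lambda(E)=\sum_{v\in E}\lambda(v)$. An edge is \emph{tight} if $\lambda(E)=1$. By linear programming duality, $\rho^*(S)$ is the maximum of $\lambda(S)$ over packings on $S$.

\subsection{The Submodular Width}
A \emph{tree decomposition} is a tree whose nodes are labeled by sets of variables, called bags. Every edge must lie in a bag, and the bags containing any one variable must form a subtree. A \emph{polymatroid} is a monotone submodular function $h:2^{\calV}\to\mathbb R$ with $h(\emptyset)=0$. It is \emph{edge-dominated} if $h(E)\le1$ for every edge. The submodular width is
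\[
\subw(Q)=\max_h\ \min_{\mathcal T}\ \max_{B\text{ a bag of }\mathcal T}h(B),
\]
where $h$ ranges over edge-dominated polymatroids and $\mathcal T$ over tree decompositions~\cite{Marx}. Shearer's inequality gives $h(B)\le\rho^*(B)$ for every such $h$.

\subsection{Arithmetic Circuits}
An arithmetic circuit has variables and complex constants as inputs, and binary gates $+$, $-$ and $\times$. Its size is its number of nodes. Given a database $D$, we introduce one variable for each tuple of each relation. For a polynomial $F$ and $D'\subseteq D$, let $F|_{D'}$ be the result of setting all variables outside $D'$ to zero.

\begin{definition}[Deciding a query]
\label{def:decide}
A circuit \emph{decides $Q$ on $D$} if it computes a multilinear polynomial $F$ such that, for every $D'\subseteq D$,
\[
F|_{D'}\text{ is not the zero polynomial}\quad\Longleftrightarrow\quad Q\text{ is true on }D'.
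\]
The \emph{circuit exponent} $\cexp(Q)$ is the infimum of all $c\ge1$ such that every database of size $N$ has a deciding circuit of size $O(N^c)$.
\end{definition}

Only the output has to be multilinear. A \emph{witness} is the set of $m$ tuples used by a satisfying assignment, and its monomial is the product of their variables. Any sum of all witness monomials with nonzero coefficients is an admissible $F$. In particular, our lower bounds apply to the exact sum-product query.

The circuit may be chosen after inspecting $D$, so indexing, partitioning by degrees and planning cost nothing. Joins, fast matrix products and subtraction of unwanted terms are all available.

\begin{proposition}
\label{prop:upper}
Every query satisfies $\cexp(Q)\le\subw(Q)$. Acyclic queries have deciding circuits of size $O(N)$.
\end{proposition}
\begin{proof}
We use the following guarantee of PANDA~\cite{PANDA}. There are a constant number of tree decompositions, with a table of size $\widetilde O(N^{\subw(Q)})$ for each bag, such that every satisfying assignment belongs to the join of the tables of at least one decomposition.

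In each decomposition, assign each atom to one bag containing it. Delete table rows that violate an assigned atom, and weight each remaining row by the product of the assigned tuple variables. Dynamic programming on the tree sums the witness monomials represented by that decomposition. Adding the results gives every witness monomial a positive coefficient. For an acyclic query, use a join tree with the input relations as its tables.
\end{proof}

\subsection{Fast Matrix Multiplication}
The \emph{rank} $\rk(T)$ of a trilinear form $T$ is the least number of products of three linear forms, one in each group of variables, that sum to $T$. Its \emph{border rank} is the least $r$ such that $T$ is a limit of forms of rank at most $r$. The exponent $\omega$ is the infimum of all $\tau$ such that $\tr(ABC)$, on $n\times n$ matrices, has rank $O(n^\tau)$. It is the same over $\mathbb Q$ and over $\mathbb C$. We use three standard facts; see~\cite{BCS}.
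\begin{enumerate}[(F1),leftmargin=*]
\item If $F$ has a circuit of size $L$, its homogeneous part of degree $d$ has a circuit of size $O(d^2L)$.
\item A trilinear form with a circuit of size $L$ has rank $O(L)$. This combines the Baur--Strassen theorem~\cite{BS} with the fact that a bilinear map has rank at most twice its multiplicative complexity.
\item For $n\ge2$, the form $\sum_{t=1}^p\tr(A^tB^tC^t)$, on $3p$ independent $n\times n$ matrices of variables, has border rank at least $pn^\omega$~\cite{Sch}. Here and below, a superscript on a matrix is an index.
\end{enumerate}

\section{Triangle Embeddings: Formal Definition}
\label{sec:definition}

\subsection{Distributing digits among variables}

\begin{definition}[Triangle embedding]
\label{def:embedding}
Let $g\ge0$ and $a\ge1$ be integers. Let $I$ be a set of \emph{digits}, partitioned into $I_G,I_X,I_Y,I_Z$ with $|I_G|=g$ and $|I_X|=|I_Y|=|I_Z|=a$. A \emph{triangle embedding of type $(g,a)$} assigns a set $I(v)\subseteq I$ to every variable $v$. Writing $I(S)=\bigcup_{v\in S}I(v)$, we require:
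\begin{enumerate}[(i),leftmargin=*]
\item For every digit $i$, the set $\{v: i\in I(v)\}$ is connected.
\item Every edge $E$ satisfies $\sum_{v\in E}|I(v)|\le g+2a$.
\item There are three \emph{distinguished} edges, which we number $E_1,E_2,E_3$, with
\[
I(E_1)=I_G\cup I_X\cup I_Y,\qquad I(E_2)=I_G\cup I_Y\cup I_Z,\qquad I(E_3)=I_G\cup I_Z\cup I_X.
\]
\end{enumerate}
The \emph{rate} of the embedding is $s=a/(g+2a)$.
\end{definition}

\begin{proposition}
\label{prop:limit}
Every triangle embedding of $Q$ has rate at most $\min\{1/2,\ \subw(Q)-1\}$.
\end{proposition}
\begin{proof}
The first bound holds because $g\ge0$. For the second, $h(S)=|I(S)|/(g+2a)$ is an edge-dominated polymatroid. Fix a tree decomposition. By (i), the bags $B$ with $i\in I(B)$ form a subtree for each digit $i$. By (iii), any two of these subtrees meet. The Helly property of subtrees gives a bag with $I(B)=I$. For this bag, $h(B)=1+s$.
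\end{proof}

\subsection{The database of an embedding}
Fix an embedding and an integer $q\ge2$. Give each variable $v$ the domain $[q]^{I(v)}$, which is a singleton if $I(v)=\emptyset$. Let $D_q$ be the database in which every relation is the full Cartesian product of its domains. Call a tuple \emph{consistent} if any two of its entries agree on the digits they share. We identify $[q]^I$ with the set of quadruples $(t,x,y,z)\in[q^g]\times[q^a]^3$.

\begin{lemma}
\label{lem:database}
The database $D_q$ has size $\Theta(q^{g+2a})$. All tuples of the three distinguished relations are consistent, and they correspond bijectively to the triples $(t,x,y)$, $(t,y,z)$ and $(t,z,x)$, respectively. The assignments that use only consistent tuples correspond bijectively to the quadruples $(t,x,y,z)$.
\end{lemma}
\begin{proof}
By (ii), each relation has at most $q^{g+2a}$ tuples. A distinguished edge sees $g+2a$ different digits, so by (ii) it sees each exactly once. This proves the first two claims. If an assignment uses only consistent tuples, adjacent variables agree on their shared digits. By (i), each digit then has a single value. Conversely, every choice of digit values defines such an assignment.
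\end{proof}

\begin{corollary}
\label{cor:batch}
Given $0/1$ matrices $A^t,B^t,C^t$ of order $q^a$ for $t\in[q^g]$, one can construct in time $O(q^{g+2a})$ a database on which $Q$ has exactly $\sum_t\tr(A^tB^tC^t)$ satisfying assignments.
\end{corollary}
\begin{proof}
In the distinguished relations of $D_q$, keep the tuples whose matrix entry is $1$. In all other relations, keep the consistent tuples.
\end{proof}

\section{Triangle Embeddings for Example Queries}
\label{sec:examples}

The two obstructions to acyclicity give embeddings directly.

\begin{lemma}
\label{lem:cycle}
A query with a chordless cycle of length at least $4$ has an embedding of rate $1/2$.
\end{lemma}
\begin{proof}
Take $g=0$ and $a=1$. Split the cycle into three nonempty arcs and give each arc one of the three digits. Variables outside the cycle get no digits. An edge is a clique, so it contains at most two vertices of the cycle. For the distinguished edges, take edges containing the three pairs of vertices where consecutive arcs meet.
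\end{proof}

\begin{lemma}
\label{lem:lw}
A query with an inclusion-minimal uncovered set $S$ of size $k\ge3$ has an embedding of rate $1/(k-1)$.
\end{lemma}
\begin{proof}
Take $g=k-3$ and $a=1$. Give each variable of $S$ its own digit, and give the other variables none. No edge contains more than $k-1=g+2a$ variables of $S$. By minimality, for each $v\in S$ there is an edge that meets $S$ exactly in $S\setminus\{v\}$. Use the edges that omit the $Z$-, $X$- and $Y$-digit.
\end{proof}

A minimal uncovered subset of a clique has at least three elements. Hence every cyclic query has an embedding, and $\subw(Q)>1$ by Proposition~\ref{prop:limit}. A cyclic query with binary atoms has one of rate $1/2$. In general, these two lemmas can give a very poor rate.

\begin{example}
\label{ex:large}
Take $3k$ variables and an edge on every set of $2k$ variables. The primal graph is complete and the submodular width is $3/2$. Every minimal uncovered set has $2k+1$ elements, so Lemma~\ref{lem:lw} gives only $1/(2k)$. Yet there is an embedding of type $(0,k)$ and rate $1/2$, obtained by giving each variable its own digit.
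\end{example}

\section{Constructing an Embedding for Every Cyclic Query}
\label{sec:construction}

\begin{theorem}
\label{thm:embedding}
Every cyclic query $Q$ has a triangle embedding of rate at least $\sigma(\subw(Q))$.
\end{theorem}

By~\eqref{eq:sigma}, the ratio of $\sigma(w)$ to $\min\{1/2,w-1\}$ is at least $1/3$, and it tends to $1$ as $w\to1$ and as $w\to\infty$. Together with Proposition~\ref{prop:limit}, this gives the optimality claims in the introduction.

\subsection{From three tight edges to an embedding}

\begin{lemma}
\label{lem:three}
Let $\lambda$ be a packing on a clique, and let $E_1,E_2,E_3$ be tight edges. Put
\begin{equation}
s=\min\left\{\frac{1-\lambda(E_1\cap E_2\cap E_3)}{2},\ \ \min_{i\ne j}\bigl(1-\lambda(E_i\cap E_j)\bigr)\right\}.
\label{eq:s}
\end{equation}
If $s>0$, then there is an embedding of rate $s$.
\end{lemma}
\begin{proof}
Choose a positive integer $L$ such that $a=sL$ and all the numbers $L\lambda(v)$ are integers. Put $g=L-2a\ge0$. Give each variable $v$ its own $L\lambda(v)$ \emph{slots}, and let $P_i$ be the set of slots of the variables in $E_i$. Then $|P_i|=L$. Discard the slots outside $P_1\cup P_2\cup P_3$. We will label the slots with digits so that each $P_i$ maps bijectively to the set prescribed for $E_i$ in (iii).

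Let $c_0$ be the number of slots in all three sets. Let $c_{ij}$ be the number in $P_i$ and $P_j$ but not in the third set. For $\{i,j,k\}=\{1,2,3\}$ we have
\begin{equation}
c_0\le g,\qquad c_0+c_{ij}\le g+a,\qquad c_0+c_{ij}+c_{ik}\le g+2a.
\label{eq:slots}
\end{equation}
The first two inequalities follow from~\eqref{eq:s}, and the third from $|P_i|=L$.

Call the pair $ij$ \emph{heavy} if $c_{ij}>a$. At most two pairs are heavy. Indeed, the minimum in~\eqref{eq:s} is attained, so either $c_0=g$ or $c_0+c_{ij}=g+a$ for some pair. In the first case $c_{12}+c_{13}\le2a$, and in the second $c_{ik}\le a$. It follows that
\begin{equation}
c_0+\sum_{ij\text{ heavy}}(c_{ij}-a)\le g,
\label{eq:budget}
\end{equation}
because for zero, one or two heavy pairs this is the first, second or third inequality of~\eqref{eq:slots}.

The pairs $13$, $12$ and $23$ are meant to share the digits $I_X$, $I_Y$ and $I_Z$, respectively. For each pair, label $\min\{c_{ij},a\}$ of its $c_{ij}$ slots with distinct digits from the corresponding set. Label all other slots that lie in at least two sets $P_i$ with distinct digits from $I_G$. There are enough digits by~\eqref{eq:budget}.

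The labeled part of each $P_i$ now maps injectively into its prescribed set, which has size $L$. The remaining slots of $P_i$ lie in no other $P_j$. We can therefore complete the three bijections independently.

Let $I(v)$ be the set of labels of the slots of $v$. Condition (iii) holds by construction. Condition (ii) holds because $\sum_{v\in E}|I(v)|\le L\lambda(E)\le L$. Condition (i) holds because all variables with digits lie in one clique.
\end{proof}

\subsection{Selecting the three edges}

\begin{lemma}
\label{lem:select}
Let $K$ be a clique and let $\rho=\rho^*(K)$.
\begin{enumerate}[(a),leftmargin=*]
\item If $1<\rho<2$, there is an embedding of rate at least $(\rho-1)(2-\rho)/\rho$.
\item If $\rho\ge3$, there is an embedding of rate at least $(\rho-1)/(2\rho)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an optimal packing $\lambda$ on $K$ and an optimal fractional cover $u$ of $K$. Draw an edge $E$ with probability $u_E/\rho$. By complementary slackness, $E$ is always tight, and it contains each variable of positive weight with probability exactly $1/\rho$. Thus $\mathbb E[\lambda(S\cap E)]=\lambda(S)/\rho$ for every $S\subseteq\calV$. In particular,
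\begin{equation}
\text{for every $S\subseteq\calV$ there is a tight edge $E$ with }\lambda(S\cap E)\le\lambda(S)/\rho.
\label{eq:avoid}
\end{equation}
Let $E_1$ be any tight edge, and obtain $E_2$ from~\eqref{eq:avoid} with $S=E_1$. Put $\delta=1-1/\rho$, so that $\lambda(E_1\setminus E_2)\ge\delta$. Note that $1-\lambda(E_i\cap E_j)=\lambda(E_i\setminus E_j)$ for tight edges.

(a) We have $\lambda(E_1\cap E_2)=2-\lambda(E_1\cup E_2)\ge2-\rho$. Obtain $E_3$ from~\eqref{eq:avoid} with $S=E_1\cap E_2$. Then
\[
\lambda\bigl((E_1\cap E_2)\setminus E_3\bigr)\ge\delta(2-\rho).
\]
Consequently $\lambda(E_1\setminus E_3)$ and $\lambda(E_2\setminus E_3)$ are at least $\delta(2-\rho)$. So is $\lambda(E_1\setminus E_2)$, since $2-\rho<1$. Finally,
\[
1-\lambda(E_1\cap E_2\cap E_3)=\lambda(E_1\setminus E_2)+\lambda\bigl((E_1\cap E_2)\setminus E_3\bigr)\ge2\delta(2-\rho).
\]
Lemma~\ref{lem:three} gives rate at least $\delta(2-\rho)$.

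(b) Obtain $E_3$ from~\eqref{eq:avoid} with $S=E_1\cup E_2$. Every pairwise intersection has weight at most $2/\rho$, and $1-2/\rho\ge\delta/2$ because $\rho\ge3$. The triple intersection has weight at most $\lambda(E_1\cap E_2)\le1/\rho$. Lemma~\ref{lem:three} gives rate at least $\delta/2$.
\end{proof}

Near $\rho=2$ this selection can fail, because an optimal cover may consist of just two disjoint edges. We then pass to a smaller clique.

\begin{lemma}
\label{lem:middle}
If some clique $K$ has $\rho^*(K)\ge4/3$, there is an embedding of rate at least $1/6$.
\end{lemma}
\begin{proof}
Choose an inclusion-minimal $S\subseteq K$ with $\rho^*(S)\ge4/3$.

Suppose $|S|\ge9$. Deleting a variable $v$ of least weight from an optimal packing on $S$ gives
\[
\tfrac89\,\rho^*(S)\le\rho^*(S\setminus\{v\})<\tfrac43.
\]
Hence $\rho^*(S)\in[4/3,3/2]$. The function $(\rho-1)(2-\rho)/\rho=3-\rho-2/\rho$ is concave and equals $1/6$ at both ends of this interval. Apply Lemma~\ref{lem:select}(a) to $S$.

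Suppose $|S|\le8$. Since $\rho^*(S)>1$, the set $S$ contains a minimal uncovered set $S'$, and $|S'|\ge3$ because $S$ is a clique. If $|S'|=8$, then $S'=S$. The eight edges covering its subsets of size $7$ would then give $\rho^*(S)\le8/7$, a contradiction. Thus $|S'|\le7$, and Lemma~\ref{lem:lw} applies.
\end{proof}

\subsection{Completing the construction}

\begin{proof}[Proof of Theorem~\ref{thm:embedding}]
If there is a chordless cycle of length at least $4$, use Lemma~\ref{lem:cycle}. Otherwise the primal graph is chordal, so it has a tree decomposition whose bags are its maximal cliques. Every edge of $Q$ lies in one of these bags. By Shearer's inequality, some clique $K$ therefore has $\rho^*(K)\ge\subw(Q)>1$. Lemmas~\ref{lem:select} and~\ref{lem:middle} give an embedding of rate at least $\sigma(\rho^*(K))$. This suffices because $\sigma$ is nondecreasing.
\end{proof}

\section{From Embeddings to Lower Bounds}
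\label{sec:lower}

\begin{theorem}
\label{thm:main}
Let $Q$ be a self-join-free query with a triangle embedding of rate $s$. Every circuit that decides $Q$ on $D_q$, in the sense of Definition~\ref{def:decide}, has size $\Omega(N^{1+(\omega-2)s})$, where $N=|D_q|$. In particular, every cyclic self-join-free query satisfies
\[
1+(\omega-2)\,\sigma(\subw(Q))\ \le\ \cexp(Q)\ \le\ \subw(Q).
\]
\end{theorem}

The relations of $D_q$ are full, so the bound already holds for contracting dense tensors of suitable dimensions.

\subsection{Removing arbitrary coefficients}
The substitution in the next proof adapts the separation argument of~\cite{OpenAI}, which combines roots of unity with quadratic weights. The first matrix guesses the index that it does not see, and a limit removes the wrong guesses.

\begin{lemma}
\label{lem:weights}
Let $n\ge2$, and let
\[
T=\sum_{t\in[p]}\ \sum_{x,y,z\in[n]}c(t,x,y,z)\,A^t_{xy}B^t_{yz}C^t_{zx},
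\]
where all the coefficients $c(t,x,y,z)\in\mathbb C$ are nonzero. Then $\rk(T)\ge pn^\omega/2$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a primitive $2n$-th root of unity and let $\varepsilon\ne0$. For $0\le j<2n$, obtain $T_j$ from $T$ by the following linear substitution in new variables:
\begin{align*}
A^t_{xy}&\mapsto\sum_{h\in[n]}\zeta^{jh}\,\varepsilon^{h^2}\,\frac{\hat A^{t,h}_{xy}}{c(t,x,y,h)},\\
B^t_{yz}&\mapsto\sum_{u\in[n]}\zeta^{j(u-z)}\,\varepsilon^{2zu-z^2}\,\hat B^{t,z}_{yu},\\
C^t_{zx}&\mapsto\sum_{v\in[n]}\zeta^{-jv}\,\varepsilon^{-2zv}\,\hat C^{t,z}_{vx}.
\end{align*}
The average of the $T_j$ has rank at most $2n\rk(T)$. Averaging keeps exactly the terms with $h-z+u-v\equiv0\pmod{2n}$. Since $|h-z+u-v|\le2n-2$, these are the terms with $u-v=z-h$. In such a term, the exponent of $\varepsilon$ is
\[
h^2-z^2+2z(u-v)=(h-z)^2.
\]
As $\varepsilon\to0$, only the terms with $h=z$ and $u=v$ remain, and their coefficients are $1$. The limit is
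\[
\sum_{t\in[p]}\ \sum_{z\in[n]}\ \sum_{x,y,u\in[n]}\hat A^{t,z}_{xy}\hat B^{t,z}_{yu}\hat C^{t,z}_{ux},
\]
a sum of $pn$ independent matrix multiplication forms. By (F3), $pn\cdot n^\omega\le2n\rk(T)$.
\end{proof}

\subsection{Arithmetic circuits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a circuit of size $L$ decides $Q$ on $D_q$ and computes $F$. We first identify the part of $F$ of degree $m$, where $m$ is the number of atoms.

If a monomial of $F$ has support $D'$, then $F|_{D'}\ne0$, so $D'$ contains a witness. Hence every monomial of degree $m$ is a witness monomial. Conversely, let $D'$ be a witness. Then $F|_{D'}\ne0$, and no proper subset of $D'$ satisfies $Q$. Since $F$ is multilinear, the monomial of $D'$ occurs in $F$. The degree-$m$ part is therefore a sum of all witness monomials with nonzero coefficients. By (F1) it has a circuit of size $O(L)$.

In this part, consider the variables of the relations that are not distinguished. Set those of consistent tuples to $1$ and the others to $0$. By Lemma~\ref{lem:database}, exactly one witness survives for each $(t,x,y,z)$, and different witnesses leave different monomials. The result is a form $T$ as in Lemma~\ref{lem:weights}, with $p=q^g$ and $n=q^a$. By (F2),
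\[
L=\Omega(\rk(T))=\Omega(q^{g+a\omega})=\Omega\bigl(N^{1+(\omega-2)s}\bigr).
\]
The last assertion follows from Theorem~\ref{thm:embedding} and Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}
\label{cor:dichotomy}
Assume $\omega>2$, and let $Q$ be self-join-free. Then $\cexp(Q)=1$ if and only if $Q$ is acyclic. If $w=\subw(Q)$ lies in $(1,4/3]$, then
\[
\frac{\omega-2}{2}\ \le\ (\omega-2)\,\frac{2-w}{w}\ \le\ \frac{\cexp(Q)-1}{w-1}\ \le\ 1.
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main}, Proposition~\ref{prop:upper} and~\eqref{eq:sigma}.
\end{proof}

Since $\osubw(Q)\le w$, we also have $\cexp(Q)-1\ge\frac{\omega-2}{2}(\osubw(Q)-1)$ in this range. So if $\omega>2$, the exponent of~\cite{KHS} cannot be improved there by circuits, beyond a constant factor in its excess over $1$.

\subsection{Counting on a word RAM}
Fast matrix multiplication turns one large product into many small independent products. This allows us to transfer the bound to general counting algorithms. We use words of $O(\log N)$ bits.

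\begin{theorem}
\label{thm:ram}
Let $Q$ be cyclic and self-join-free, and let $1\le c<1+(\omega-2)\sigma(\subw(Q))$. Suppose the satisfying assignments of $Q$ can be counted in time $O(N^c)$. Then, for some $\varepsilon>0$, the triangles of an $n$-vertex graph can be counted in time $O(n^{\omega-\varepsilon})$.
\end{theorem}
\begin{proof}
The condition on $c$ implies $\omega>2$. Take an embedding of type $(g,a)$ and rate $s\ge\sigma(\subw(Q))$. For values $\tau\ge\omega$ arbitrarily close to $\omega$, there are integers $b\ge2$, $r=b^\tau$ and $\Delta\ge1$, and integer linear forms on $b\times b$ matrices, such that
\[
\Delta\cdot\tr(ABC)=\sum_{i=1}^r f_i(A)f'_i(B)f''_i(C).
\]
By trilinearity, the identity also holds for block matrices if each summand is replaced by its trace.

Let $q$ be the least integer with $q^{a+g/\tau}\ge bn$, and let $\ell=\lfloor\log_r q^g\rfloor$. Then $r^\ell\le q^g$ and $b^\ell q^a\ge n$. Let $A=B=C$ be the adjacency matrix of the graph, padded with zeros to order $b^\ell q^a$. The number of triangles is $\tr(ABC)/6$. Applying the identity recursively $\ell$ times gives
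\[
\Delta^\ell\tr(ABC)=\sum_{t=1}^{r^\ell}\tr(A^tB^tC^t)
\]
with integer matrices of order $q^a$. Their entries have $O(\log n)$ bits. Since $r>b^2$, they can all be computed in time $O(r^\ell q^{2a})=O(q^{g+2a})$.

Split the entries by sign and bit position. By trilinearity, the sum becomes an integer combination of $O(\log^3n)$ sums of the same kind over $0/1$ matrices. After padding with zero matrices, Corollary~\ref{cor:batch} evaluates each by one call to the counting algorithm. The total time is
\[
\widetilde O\bigl(q^{(g+2a)c}\bigr)=\widetilde O\bigl(n^{\tau c/(1+(\tau-2)s)}\bigr).
\]
As $\tau\to\omega$, the exponent tends to $\omega c/(1+(\omega-2)s)<\omega$. Fix $\tau$ sufficiently close to $\omega$.
\end{proof}

\subsection{Decision on a word RAM}
The preceding reduction needs the values of the traces. A decision algorithm gives the following weaker conclusion.

\begin{proposition}
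\label{prop:batch}
Suppose a cyclic self-join-free query $Q$ can be decided in time $O(N^c)$, where $c\ge1$. Then there is $\kappa\ge0$, depending only on $Q$, such that one can decide whether any of $\lfloor n^\kappa\rfloor$ given $n$-vertex graphs contains a triangle in time
\[
O\bigl(n^{\kappa}\cdot n^{2+(c-1)/\sigma(\subw(Q))}\bigr).
\]
\end{proposition}
\begin{proof}
Take an embedding from Theorem~\ref{thm:embedding}, and put $\kappa=g/a$ and $q=\lceil n^{1/a}\rceil$. Apply Corollary~\ref{cor:batch} to the padded adjacency matrices. The time is $O(n^{(\kappa+2)c})$, and $\kappa+2=1/s\le1/\sigma(\subw(Q))$.
\end{proof}

\begin{remark}
There is an obstacle to replacing the batch by a single graph. Suppose triangle detection reduced, in time $n^{2+o(1)}$, to instances of $\LW_k$ of total size $n^{2+o(1)}$. Solving those instances in submodular-width time would detect triangles in time $n^{2k/(k-1)+o(1)}$. For $k\ge10$ this is polynomially faster than $n^{9/4}$.
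\end{remark}

\section{Related Work}
\label{sec:related}

Brault-Baron~\cite{BB} based the linear-time dichotomy on the two obstructions used in Section~\ref{sec:examples}. Mengel~\cite{Mengel} surveys this result and its extensions. Our qualitative dichotomy uses the same obstructions, and Section~\ref{sec:construction} supplies the quantitative link to the width.

Representing a source variable by a connected set of query variables goes back to Marx~\cite{Marx}. Fan, Koutris and Zhao~\cite{FKZ1} developed this into clique embeddings, which give conditional bounds for combinatorial algorithms and are tight for chordal queries. A triangle embedding is a clique embedding of the digits, and Proposition~\ref{prop:limit} follows their comparison with the submodular width. Our additional requirement is that three atoms of maximum size carry all the input matrices. This is what allows a bound on tensor rank to apply. Their semiring circuit bounds~\cite{FKZ2} can be much larger than ours, but do not allow subtraction.

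Cohn and Umans~\cite{CU} introduced matrix multiplication with arbitrary nonzero coefficients. They proved $\omega\le(3\omega_s-2)/2$ for its exponent $\omega_s$. The case $p=1$ of Lemma~\ref{lem:weights} gives $\omega_s=\omega$. We regard this as a consequence of the technique of~\cite{OpenAI} and claim no priority for it.

Lincoln, Vassilevska Williams and Williams~\cite{LVW} showed that a direct analogue of Strassen's method cannot accelerate the higher-order products behind $\LW_k$. The recent algorithms~\cite{Fischer,ALPPW,BG} get around that restriction. For arbitrary circuits, Lemma~\ref{lem:lw} and Theorem~\ref{thm:main} give $\Omega(n^{k-3+\omega})$ for $\LW_k$ over a domain of size $n$. Related cancellation techniques have also refuted the 3SUM and APSP hypotheses~\cite{AVW}.

\section{Conclusion}
\label{sec:conclusion}

Every cyclic self-join-free query contains a batch of dense matrix products whose size is controlled by its submodular width. If $\omega>2$, this rules out almost-linear deciding circuits for all such queries. It also determines the excess exponent up to a constant factor when the width is at most $4/3$.

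Three questions remain open. The first is the exact cost of the Loomis--Whitney queries; for dense $\LW_4$, our bound of $n^{\omega+1}$ is well below the running time $O(n^{3.8403})$ of~\cite{BG}. The second is to prove a circuit bound above $N^{\omega/2}$ for some query, which triangle embeddings cannot do. The third is to base the dichotomy for decision on a RAM on a hypothesis about a single triangle instance.

\begin{thebibliography}{99}
\small
\bibitem{KHS} M.~Abo Khamis, X.~Hu and D.~Suciu. Fast matrix multiplication meets the submodular width. arXiv:2412.06189, 2024.
\bibitem{PANDA} M.~Abo Khamis, H.~Q.~Ngo and D.~Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? \emph{PODS}, 2017.
\bibitem{ALPPW} J.~Alman, B.~Li, N.~Pant, K.~Pratt and R.~Williams. Finding hypercliques faster than brute force. arXiv:2611.05082, 2026.
\bibitem{AVW} J.~Alman and V.~Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
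\bibitem{BS} W.~Baur and V.~Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem{BFMY} C.~Beeri, R.~Fagin, D.~Maier and M.~Yannakakis. On the desirability of acyclic database schemes. \emph{J. ACM} 30, 1983.
\bibitem{BB} J.~Brault-Baron. \emph{De la pertinence de l'\'enum\'eration: complexit\'e en logiques propositionnelle et du premier ordre}. PhD thesis, Universit\'e de Caen, 2013.
\bibitem{BG} K.~Bringmann and E.~Gorbachev. Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091, 2026.
\bibitem{BCS} P.~B\"urgisser, M.~Clausen and M.~A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{CU} H.~Cohn and C.~Umans. Fast matrix multiplication using coherent configurations. \emph{SODA}, 2013.
\bibitem{FKZ1} A.~Z.~Fan, P.~Koutris and H.~Zhao. The fine-grained complexity of Boolean conjunctive queries and sum-product problems. \emph{ICALP}, 2023.
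\bibitem{FKZ2} A.~Z.~Fan, P.~Koutris and H.~Zhao. Tight bounds of circuits for sum-product queries. \emph{Proc. ACM Manag. Data} 2, 2024.
\bibitem{Fischer} N.~Fischer. The Hyperclique Hypothesis is false. arXiv:2611.03880, 2026.
\bibitem{LVW} A.~Lincoln, V.~Vassilevska Williams and R.~Williams. Tight hardness for shortest cycles and paths in sparse graphs. \emph{SODA}, 2018.
\bibitem{Marx} D.~Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM} 60, 2013.
\bibitem{Mengel} S.~Mengel. Lower bounds for conjunctive query evaluation. \emph{PODS} tutorial, 2025.
\bibitem{OpenAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, \url{github.com/openai/math}, 2026.
\bibitem{Sch} A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.
\bibitem{Yan} M.~Yannakakis. Algorithms for acyclic database schemes. \emph{VLDB}, 1981.
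\end{thebibliography}

\end{document}
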